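# Feed-Forward Tracking of Slow Trajectories for Quadrotors Subject to Unknown Anisotropic Rotor Drag

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a quadrotor subject to linear rotor drag can track a trajectory by feed-forward control alone, although its drag coefficients are unknown. We assume still air, exactly applied thrust and body rates, and a drag matrix in a given compact set. For positive coefficients, a single command arbitrarily close to hover makes all vehicles of the set follow a nonconstant path to any accuracy, when flown slowly enough, if and only if the set contains at most one isotropic matrix. Under this condition, each vehicle can even be given its own path, depending continuously on its drag matrix. For horizontal Lipschitz paths and boxes of positive coefficients with $d_x\neq d_y$, we construct such commands and prove that the least flight time for accuracy $\varepsilon$ lies between two positive powers of $1/\varepsilon$. Finally, we show that with prescribed timing and unbounded inputs, arbitrarily accurate tracking is possible exactly when no two matrices of the set differ by a multiple of the identity.

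## I. INTRODUCTION

### A. Motivation

Faessler, Franchi, and Scaramuzza [1] proved that a quadrotor with drag matrix $D=\operatorname{diag}(d_x,d_y,d_z)$ is differentially flat. Their feed-forward terms depend on $D$, which they identify in about half an hour of flight. The result depends on the test trajectory: they report values of $d_x$ between $0.425$ and $0.544\ \mathrm{s^{-1}}$, and of $d_y$ between $0.236$ and $0.386\ \mathrm{s^{-1}}$.

We ask whether feed-forward control has to know $D$ at all. Flying slowly does not by itself help. At constant heading, the command computed for a slow reference $r$ with an estimate $\hat D$ produces $D^{-1}\hat Dr$ to leading order. Confusing the two extreme values of $d_y$ can thus stretch a path by 64%.

Nevertheless, the answer is no, and the reason is the anisotropy of the drag. For positive coefficients, we determine all families of slow trajectories that a single command can produce on a compact set of vehicles (Theorem 1). The only constraint is a conservation law among isotropic vehicles. For horizontal paths and boxes of coefficients with $d_x\ne d_y$, we then bound the time that ignorance of $D$ costs (Theorem 2). Finally, we determine what must be known about $D$ when the timing is prescribed and the inputs are unbounded (Theorem 3).

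### B. Related Work

Flatness without drag was shown in [2], and drag was compensated with known coefficients in [1], [3], and [4]. In [5] and [6], the reference is optimized so that a given feedback loop suffers less from parameter errors or aerodynamic forces. These methods do not decide whether the error can be made arbitrarily small over a whole set of coefficients.

Steering a continuum of systems by one input is the subject of ensemble control. Its basic idea, which we use, is to generate a dense algebra of functions of the parameters. It was developed for the Bloch equations in [7] and [8]. The closest result in robotics is that of Becker and Bretl [9], who steer unicycles with one unknown scale factor. Agrachev, Baryshnikov, and Sarychev [10] give a Lie algebraic criterion for driftless ensembles with unbounded inputs. In the other direction, Chen [11] proved that no real-analytic linear time-invariant ensemble is uniformly controllable over an open set of two or more parameters.

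Our ensemble has three parameters, a dissipative drift, and arbitrarily small input bounds. To our knowledge, no existing criterion covers it. We borrow the tangent wedge and its edge from the theory of semigroups [12], and saturation by oscillating inputs from [13]. That anisotropic drag turns oscillation into net motion is familiar from swimming at low Reynolds number [14].

## II. NOMENCLATURE

The world axes are $e_x,e_y,e_z$, and horizontal vectors are identified with elements of $\mathbb R^2$. The rotation about $e_z$ by the angle $\psi$ is $Z(\psi)$.

Throughout, $K$ is a compact set of diagonal matrices with nonnegative entries, and $m$ is the smallest coefficient occurring in $K$. Multiples of the identity are called *isotropic*, and those in $K$ form the set $K_0$. We regard $d_x,d_y,d_z$ as functions on $K$ and put
$$\gamma_x=d_x-d_z,\qquad \gamma_y=d_y-d_z .$$
The common zero set of $\gamma_x$ and $\gamma_y$ is $K_0$. Functions on $K$ carry the supremum norm $\|\cdot\|$, and all estimates are uniform on $K$. The letter $C$ denotes positive constants that may change from line to line.

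## III. MODEL

We use the model of [1] with the inputs of its experiments, the collective thrust $c$ and the body rates $\omega$. As in those experiments, the thrust correction $k_h$ is zero:
$$\dot p=v,\qquad \dot v=f-RDR^\top v,\qquad \dot R=R\hat\omega,\qquad f=cRe_z-ge_z. \tag{1}$$
All vehicles start with $p=v=0$ and $R=I$. They receive the same inputs and therefore share the attitude $R(t)$. We write $p_D$ for the position of the vehicle with drag matrix $D$.

A *command* is a triple $u=(a,\theta,\psi)$ of smooth functions with compact support in $(0,\infty)$, where the tilt $\theta$ is a horizontal vector. It defines the inputs through
$$c=g+a,\qquad R=\exp(\theta e_z^\top-e_z\theta^\top)\,Z(\psi). \tag{2}$$
Every rotation has this form. We fix an arbitrary integer $k\ge2$ and an arbitrary $\eta\in(0,g)$. A command is *gentle* if $a,\theta,\psi$ and their derivatives up to order $k$ are bounded by $\eta$. For small $\eta$, gentle commands respect any limits on thrust, attitude, body rates, and angular accelerations that hover satisfies strictly.

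Suppose that $m>0$. The *displacement* and the *excursion* of a command are
$$\Delta[u](D)=\lim_{t\to\infty}p_D(t),\qquad \operatorname{exc}(u)=\sup_{t,D}|p_D(t)| .$$
Since $\frac{d}{dt}|v|\le|f|-m|v|$, we have
$$\operatorname{exc}(u)\le\frac1m\int(|a|+g|\theta|)\,dt. \tag{3}$$
Likewise, an initial velocity $v_0$ changes later positions by at most $|v_0|/m$. Hence, if commands are separated by pauses whose lengths tend to infinity, their displacements add in the limit.

For isotropic drag, integrating (1) gives the conservation law
$$\dot p_{dI}(t)+d\,p_{dI}(t)=\int_0^t f, \tag{4}$$
whose right side does not depend on $d$.

## IV. TRACKING OF SLOW TRAJECTORIES

In this section, we show that (4) is the only obstruction to slow tracking.

**Theorem 1.** *Let $m>0$, and let $P:[0,1]\times K\to\mathbb R^3$ be continuous with $P(0,\cdot)=0$. The following are equivalent.*

*(i) For every $\varepsilon>0$ and every sufficiently large $T$, some gentle command achieves*
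$$|p_D(t)-P(t/T,D)|\le\varepsilon\qquad\text{for all } t\in[0,T],\ D\in K .$$

*(ii) $d\,P(s,dI)=d'P(s,d'I)$ for all $s\in[0,1]$ and all $dI,d'I\in K$.*

In particular, a nonconstant path can be tracked without knowing $D\in K$ if and only if $K_0$ has at most one element. In that case (ii) is void. A single broadcast command then flies any finite number of vehicles with distinct drag matrices in $K$ along independently chosen paths.

To see that (i) implies (ii), integrate (4) over $[0,sT]$ for $d$ and $d'$, subtract, and divide by $T$. Letting $T\to\infty$ and $\varepsilon\to0$ gives
$$\int_0^s\big(d\,P(\sigma,dI)-d'P(\sigma,d'I)\big)\,d\sigma=0$$
for every $s$, which is (ii).

For the converse, define the closed subspace
$$\mathcal X=\{F\in C(K,\mathbb R^3):\ d_zF\text{ is constant on }K_0\}.$$
By (4), it contains every displacement. We show that gentle commands approximate every $F\in\mathcal X$ with excursion close to $\|F\|$.

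### A. Directions of Slow Motion

Let $N(F)\in[0,\infty]$ be the infimum of $\liminf\operatorname{exc}(u_j)$ over all sequences of gentle commands with $\Delta[u_j]\to F$. Then $N$ is lower semicontinuous and $N(F)\ge\|F\|$. Concatenation with a long pause gives
$$N(F+F')\le\max\{N(F),\ \|F\|+N(F')\}. \tag{5}$$
In particular, $N$ is subadditive. Put
$$W=\{F: N(tF)=t\|F\|\text{ for all }t\ge0\},\qquad E=W\cap(-W).$$

**Lemma 1.** *$W$ is a closed convex cone, so $E$ is a closed subspace. If $\delta_j\to0^+$, $N(F_j)\to0$, $F_j'\in E$, and $(F_j-F_j')/\delta_j\to F$, then $F\in W$.*

*Proof.* Lower semicontinuity shows that $W$ is closed. Suppose first that $F_j'=0$, and let $n_j=\lfloor t/\delta_j\rfloor$. Then $n_jF_j\to tF$, and (5) gives
$$N(n_jF_j)\le n_j\|F_j\|+N(F_j)\to t\|F\| .$$
Hence $F\in W$. Applying this to $\delta_j$ times a sum of two elements of $W$ proves convexity. In the general case, the hypotheses force $\|F_j'\|\to0$. Thus $N(F_j-F_j')\le N(F_j)+\|F_j'\|\to0$, and the first case applies. ∎

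We need two more facts. First, $Z(\pi)$ commutes with $D$ and $Z(\psi)$. The mirrored command $\bar u=(a,-\theta,\psi)$ therefore has the same excursion as $u$, and
$$\Delta[\bar u]=Z(\pi)\Delta[u]. \tag{6}$$
The second fact is a form of the Stone–Weierstrass theorem.

**Lemma 2.** *Let $h_1,h_2\in C(K)$ have common zero set $K_0$. Suppose a closed subspace of $C(K)$ contains $h_i\,e^{-t_xd_x-t_yd_y-t_zd_z}$ for $i=1,2$ and all $t_x,t_y,t_z>0$. Then it contains every function that vanishes on $K_0$.*

*Proof.* The exponentials span an algebra that separates points and vanishes nowhere. So the subspace contains $h_1C(K)+h_2C(K)$. With $h=h_1^2+h_2^2$, a function $F$ vanishing on $K_0$ is the uniform limit of $Fh/(h+\delta)$ as $\delta\to0^+$. ∎

### B. Vertical Motion

The vertical direction is the difficult one. To first order in the tilt, the vertical displacement is a multiple of $1/d_z$. The dependence on $d_x$ and $d_y$ enters quadratically and cannot be reversed by changing the sign of the tilt.

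**Lemma 3.** *Every vertical element of $\mathcal X$ lies in $E$.*

*Proof.* Define a closed convex cone and a closed subspace of $C(K)$ by
$$\mathcal Q=\{q: q\,e_z/d_z\in W\},\qquad L=\mathcal Q\cap(-\mathcal Q).$$
We must show that $L$ contains all functions that are constant on $K_0$.

Let $q[u]=d_z\,e_z^\top\Delta[u]$. By (6), running $u$ and then $\bar u$ cancels the horizontal displacement. Lemma 1 thus gives the following rule.

(∗) If $u_j$ are gentle, $\operatorname{exc}(u_j)\to0$, and $q[u_j]=l_j+\delta_j(q+o(1))$ with $l_j\in L$ and $\delta_j\to0^+$, then $q\in\mathcal Q$.

Fix a gentle $\psi$ and arbitrary $a,\theta$, and consider $u=(\rho a,\lambda\theta,\psi)$. By (3), its excursion is $O(|\rho|+|\lambda|)$. Let $H(t)$ be the horizontal $2\times2$ block of $Z(\psi)DZ(\psi)^\top$, and put $G=H-d_zI$. Let $\Psi(t,s)$ be the transition matrix of $-H$, and let $w$ solve $\dot w=a-d_zw$ with $w(0)=0$. From (2),
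$$RDR^\top=\begin{pmatrix}H+O(\lambda^2)&-\lambda G\theta+O(\lambda^3)\\ -\lambda\theta^\top G+O(\lambda^3)&d_z+\lambda^2\theta^\top G\theta+O(\lambda^4)\end{pmatrix}. \tag{7}$$
The horizontal velocity is therefore $\lambda v_1+O(\lambda^3)$, and the vertical velocity is $\rho w+\lambda^2v_2+O(\lambda^4)$, where
$$\begin{aligned}\dot v_1&=-Hv_1+(g+\rho a+\rho wG)\theta,\\ \dot v_2&=-d_zv_2-\tfrac12(g+\rho a)|\theta|^2+\theta^\top G(v_1-\rho w\theta).\end{aligned}$$
For a scalar or matrix function $M$, write
$$B[M]=\iint_{s<t}\theta(t)^\top G(t)\Psi(t,s)M(s)\theta(s)\,ds\,dt .$$
Integration gives, uniformly for $|\rho|\le1$,
$$q[u]=\rho\int a+\lambda^2(q_0+\rho q_1)+O(\lambda^4), \tag{8}$$
with
$$q_0=-\frac g2\int|\theta|^2+gB[1],\qquad q_1=-\frac12\int a|\theta|^2-\int w\,\theta^\top G\theta+B[a]+B[wG].$$

*Step 1: Lowest orders.* Taking $\lambda=0$ and $\rho\to0$ in (∗), with both signs of $\int a$, shows that the constants lie in $L$. Taking $\rho=0$ and $\lambda\to0$ then shows that $B[1]\in\mathcal Q$.

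*Step 2: Fast tilt.* Take $\psi=0$ and $\theta=\sqrt2\,\phi(t)\cos\nu t$, with $\phi$ smooth and compactly supported. Integration by parts shows that all terms $B[\cdot]$ are $O(1/\nu)$, and that
$$\int w\,\theta^\top G\theta=\int w\,\phi^\top G\phi+O(1/\nu).$$
Choose $\rho=1/j$ and $\nu=j^2$. Then choose $\lambda\le1/j$ so small that the command is gentle for large $j$ and the remainder in (8) is at most $\lambda^2\rho/j$. Rule (∗) with $\delta_j=\lambda^2\rho$ gives $-\int w\,\phi^\top G\phi\in\mathcal Q$. This function is linear in $a$, so it lies in $L$.

Now let $\phi$ point along a coordinate axis, and concentrate $a$ and $|\phi|^2$ at two instants. We obtain $\gamma_xe^{-\tau d_z},\gamma_ye^{-\tau d_z}\in L$ for all $\tau\ge0$. Consequently, for every $a$ and $\psi$, the entries of $G(t)$ and of $w(t)G(t)$ lie in $L$.

*Step 3: The quadratic term is reversible.* Let $\Lambda$ be a continuous linear functional that is nonnegative on $\mathcal Q$. It vanishes on $L$. The matrix kernel
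$$\Gamma(t,s)=\Lambda\big(G(t)\Psi(t,s)\big),\qquad s\le t,$$
is continuous, and $\Gamma(t,t)=0$ by Step 2. Let $\theta$ tend to the sum of two point masses, $\xi$ at time $t$ and $\xi'$ at time $s<t$. Then $\Lambda(B[1])$ tends to $\xi^\top\Gamma(t,s)\xi'$. By Step 1, this is nonnegative for all $\xi,\xi'$, so $\Gamma=0$.

Since $\Lambda$ was arbitrary, the Hahn–Banach theorem shows that the entries of $G(t)\Psi(t,s)$ lie in $L$. Hence $q_0$ and $B[a]$ lie in $L$.

*Step 4: The mixed term.* Taking $\lambda=\rho\to0$ in (8) now gives $q_1\in\mathcal Q$. By linearity in $a$, we have $q_1\in L$. The other three terms of $q_1$ are already in $L$, so $B[wG]\in L$. Polarizing in $\theta$ and concentrating $a$ at time $s-t_z$, we find that $L$ contains the entries of
$$e^{-t_zd_z}\,G(t)\Psi(t,s)G(s),\qquad 0<t_z<s<t. \tag{9}$$

If $\psi$ is replaced by $\kappa\psi$, then (9) is an entire function of $\kappa$. A functional that annihilates $L$ vanishes on it for small real $\kappa$, and hence for all $\kappa$. Thus (9) has entries in $L$ for every smooth compactly supported $\psi$, gentle or not.

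Keep $\psi(s)=\psi(t)=0$, and let $\psi$ approach a step function on $[s,t]$ that equals $0$ for a time $t_x$ and $\pi/2$ for a time $t_y$. The diagonal entries of (9) tend to
$$\gamma_x^2\,e^{-t_xd_x-t_yd_y-t_zd_z}\qquad\text{and}\qquad\gamma_y^2\,e^{-t_yd_x-t_xd_y-t_zd_z}.$$
Lemma 2 and Step 1 complete the proof. ∎

### C. Horizontal Motion

We can now imitate aggressive maneuvers by gentle ones.

**Lemma 4.** *$\Delta[u]\in E$ for every command $u$, gentle or not.*

*Proof.* The velocity equation is linear, and its coefficients for the command $\lambda u$ are entire in $\lambda$. If $u$ vanishes after time $t_0$, the displacement is $p(t_0)+D^{-1}v(t_0)$. So
$$\Delta[\lambda u]=\sum_{n\ge1}\lambda^nF_n$$
converges in $\mathcal X$ for all $\lambda$. By (6), the coefficients for $\bar u$ are $Z(\pi)F_n$. The sum $F_n+Z(\pi)F_n$ is vertical and lies in $E$ by Lemma 3.

Suppose that $F_1,\dots,F_{n-1}\in E$. Then their mirror images also lie in $E$. For small $\lambda>0$, the commands $\lambda u$ and $\lambda\bar u$ are gentle and have excursion $O(\lambda)$. Lemma 1 with $\delta=\lambda^n$ shows that $F_n$ and $Z(\pi)F_n$ lie in $W$. Their sum lies in $E$, so $-F_n\in W$. By induction, all $F_n$ lie in $E$, and we set $\lambda=1$. ∎

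**Lemma 5.** *$\mathcal X\subset E$.*

*Proof.* Let $\Phi$ be the transition matrix of $-RDR^\top$. For a fixed attitude history, $\Delta$ is affine in $a$. We subtract the displacement for $a=0$ and concentrate $a$ at a time $s$. Lemma 4 then gives
$$\int_s^\infty\Phi(t,s)R(s)e_z\,dt\in E. \tag{10}$$
Let $e\in\{e_x,e_y\}$ and choose $R(s)e_z=e$. After time $s$, let $R$ approach a step function whose values are signed permutation matrices. On each step, $e$ is an eigenvector of $RDR^\top$, and we may choose its eigenvalue among $d_x,d_y,d_z$.

Use these three eigenvalues for times $t_x,t_y,t_z$, and then the eigenvalue $d_i$ for a time tending to infinity. The limit of (10) is
$$\big(h+d_i^{-1}e^{-t_xd_x-t_yd_y-t_zd_z}\big)\,e,$$
where $h$ does not depend on $i$ and vanishes if $t_x=t_y=t_z=0$. In particular, $e/d_z\in E$.

Taking differences in $i$, we apply Lemma 2 with $h_1=1/d_x-1/d_z$ and $h_2=1/d_y-1/d_z$. It shows that $qe\in E$ for every $q$ vanishing on $K_0$. Together with Lemma 3, these maps span $\mathcal X$. ∎

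### D. Completion of the Proof

Assume (ii), so that $P(s,\cdot)\in\mathcal X$ for all $s$. Choose $n$ such that $\|P(s,\cdot)-P(s',\cdot)\|\le\varepsilon/4$ whenever $|s-s'|\le1/n$, and put
$$F_j=P(j/n,\cdot)-P((j-1)/n,\cdot).$$
By Lemma 5, there are gentle commands $u_j$ with $\|\Delta[u_j]-F_j\|\le\varepsilon/(4n)$ and $\operatorname{exc}(u_j)\le\varepsilon/3$.

Start $u_j$ at time $(j-1)T/n$. For large $T$, the supports are disjoint and the resulting command is gentle. Its tracking error is at most $\varepsilon/4+\varepsilon/3+\varepsilon/4+o(1)$ as $T\to\infty$. This proves Theorem 1. ∎

## V. CONTROL LAW AND FLIGHT TIME

The preceding proof is not constructive. For horizontal paths and vehicles with $d_x\ne d_y$, we now give an explicit command at constant thrust. It also covers the value $d_z=0$ used in the experiments of [1].

**Theorem 2.** *Let $K=I_x\times I_y\times I_z$ be a box with nonempty interior, where $I_x,I_y\subset(0,\infty)$ are disjoint. Let $r:[0,1]\to\mathbb R^2$ be a nonconstant horizontal Lipschitz path with $r(0)=0$.*

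*(a) Let $I_z\subset(0,\infty)$, and let $T(\varepsilon)$ be the infimum of the times $T$ for which a gentle command achieves $|p_D(t)-r(t/T)|\le\varepsilon$ on $[0,T]\times K$. There are $\mu_1,\mu_2>0$ such that, for all small $\varepsilon$,*
$$\varepsilon^{-\mu_1}\le T(\varepsilon)\le\varepsilon^{-\mu_2}.$$

*(b) Let $I_z\subset[0,\infty)$. For every $\varepsilon>0$, there are a time $T$, an increasing bijection $\sigma:[0,T]\to[0,1]$, and a gentle command such that $|p_D(t)-r(\sigma(t))|\le\varepsilon$ on $[0,T]\times K$.*

All horizontal coefficients reported in [1] lie in such a box, with $I_x=[0.42,0.55]$ and $I_y=[0.23,0.39]$.

### A. One Cycle

We set $a=0$ and first consider the linear horizontal model
$$\dot v_1=g\theta-H(t)v_1. \tag{11}$$
Let $H_0=\operatorname{diag}(d_x,d_y)$, and fix a nonzero smooth function $\chi\ge0$ supported in $(0,1)$. A *yaw pulse* is $\psi=\kappa\chi$. For a single pulse, define
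$$U=\Psi(1,0),\qquad V=\int_0^\infty\Psi(t,0)\,dt-H_0^{-1}.$$
Thus $U$ describes how the pulse changes an incoming velocity, and $V$ gives the extra displacement that it causes.

We have $H=H_0+\kappa\chi(d_x-d_y)\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)+O(\kappa^2)$. Hence $V_{ii}=O(\kappa^2)$ and, for $i\neq j$,
$$\begin{aligned}U_{ij}&=-\kappa(d_x-d_y)\int_0^1\chi(s)\,e^{-d_i(1-s)-d_js}\,ds+O(\kappa^2),\\ V_{ij}&=-\kappa\,\frac{d_x-d_y}{d_i}\int_0^1\chi(s)\,e^{-d_js}\,ds+O(\kappa^2).\end{aligned}$$
We fix $\kappa>0$ so small that the pulse is gentle and $U_{xy}$, $U_{yx}$, and $\det V$ vanish nowhere on $K$.

A *segment* consists of a tilt pulse $\theta=\chi e_i$, a pause of length $n_1$, a yaw pulse, a pause of length $n_2$, and a second yaw pulse. The tilt pulse leaves the velocity $\beta_ie_i$, where $\beta_i=g\int_0^1\chi(s)e^{-d_i(1-s)}ds>0$. After a long pause, we repeat the segment with opposite tilt and without the second yaw pulse. In the limit of long pauses, the net displacement is
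$$\beta_i\,Ve^{-n_2H_0}Ue^{-n_1H_0}e_i. \tag{12}$$
Put $X=e^{-d_x}$ and $Y=e^{-d_y}$. Subtracting (12) for $(n_1,n_2+1)$ from (12) for $(n_1+1,n_2)$ gives $X^{n_1}Y^{n_2}b_1$ for $i=x$ and $X^{n_2}Y^{n_1}b_2$ for $i=y$, where
$$b_1=\beta_xU_{yx}(X-Y)\,Ve_y,\qquad b_2=\beta_yU_{xy}(Y-X)\,Ve_x .$$
So four segments produce any monomial times $b_1$ or $b_2$.

These two vectors form a basis at each point of $K$. The coordinates of $e_x$ and $e_y$ in this basis are real analytic functions of $(X,Y)$ on a closed rectangle. The Chebyshev series of such a function converges geometrically [15]. Its truncation at degree $O(\log(1/\varepsilon))$ therefore has error at most $\varepsilon$, and the absolute values of its monomial coefficients sum to at most $\varepsilon^{-C}$.

We use these coefficients as tilt amplitudes and follow each segment by a pause of length $C\log(1/\varepsilon)$. For each horizontal vector $\xi$, this gives a *cycle* with the following properties:

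- Its duration $\ell=O(\log^3(1/\varepsilon))$ and its yaw history do not depend on $\xi$.
- Its tilt is linear in $\xi$ and bounded in $C^k$ by $M|\xi|$, where $1\le M\le\varepsilon^{-C}$.
- Started from rest, (11) ends the cycle within $C\varepsilon|\xi|$ of $\xi$, with speed at most $C\varepsilon|\xi|$.

### B. Concatenation of Cycles

Take $0=s_0<\dots<s_n=1$ with nondecreasing steps, and run the cycles for $\xi_j=r(s_j)-r(s_{j-1})$. Let $T=n\ell$, and let $\sigma$ be piecewise linear with $\sigma(j\ell)=s_j$. On the $j$th cycle, put
$$\lambda(t)=M\operatorname{Lip}(r)\,(s_j-s_{j-1}).$$
Then $\lambda$ is nondecreasing and $|\theta|\le\lambda$. The command is gentle if $\max\lambda\le\eta$. By superposition, (11) tracks $r\circ\sigma$ with error at most $C\varepsilon+C\ell\max\lambda$.

For the full model, (7) shows that the horizontal and vertical velocities satisfy
$$\begin{aligned}\dot v_h&=g\theta-Hv_h+O(\lambda^3+\lambda^2|v_h|+\lambda|v_z|),\\ \dot v_z&=-d_zv_z+O(\lambda^2+\lambda|v_h|+\lambda^2|v_z|).\end{aligned}$$
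Suppose that $\max\lambda$ and $\int_0^T\lambda^2$ are small. As long as $|v_z|\le1$, we obtain
$$|v_h(t)|\le C\lambda(t),\qquad |v_z(t)|\le C\int_0^te^{-d_z(t-s)}\lambda(s)^2\,ds .$$
These bounds therefore hold on all of $[0,T]$. The position differs from that of (11) by at most
$$C\int_0^T(\lambda^3+|v_z|)\,dt. \tag{13}$$

In case (a), take equal steps. Then (13) is at most $C\int\lambda^2\le CM^2\ell/n$. With $n=\lceil M^2\ell/\varepsilon\rceil$, the total error is at most $C\varepsilon$ and $T\le\varepsilon^{-C}$. This proves the upper bound.

In case (b), take $s_j-s_{j-1}=1/((n+1-j)h_n)$, where $h_n=\sum_{j\le n}1/j$. Then
$$\max\lambda\le\frac{CM}{h_n},\qquad \int_0^T\lambda^2\le\frac{CM^2\ell}{h_n^2},\qquad \int_0^T|v_z|\le C\int_0^T(T-t)\lambda^2\,dt\le\frac{CM^2\ell^2}{h_n}.$$
All three tend to zero as $n\to\infty$, which proves (b).

### C. Lower Bound

The lower bound in (a) uses only that the thrust is bounded. The idea is that accuracy on $K$ propagates by analytic continuation to isotropic matrices outside $K$, where (4) forbids it.

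Suppose that a command has error at most $\varepsilon$ on $[0,T]\times K$. Speeds are bounded and $r\neq0$, so $T\ge1/C$ for small $\varepsilon$.

The position $p_D(t)$ is entire in the coefficients of $D$. If their real parts are at least $m/2$, then $\frac{d}{dt}|v|\le|f|-\frac m2|v|$ still holds. Hence $|p_D(t)-r(t/T)|\le CT$ for these complex matrices.

Choose an interior point $D_0$ of $K$ and put
$$D_j(\zeta)=D_0+\zeta(jmI-D_0),\qquad j=1,2 .$$
For small $\delta>0$, these matrices lie in $K$ when $\zeta\in[0,\delta]$. Their coefficients have real parts at least $m/2$ on the rectangle $-\delta<\operatorname{Re}\zeta<1+\delta$, $|\operatorname{Im}\zeta|<1$. Let $\mu\in(0,1)$ be the harmonic measure at $\zeta=1$ of the slit $[0,\delta]$ in this rectangle. The two-constants theorem [16], applied to each real direction in $\mathbb R^3$, gives
$$|p_{jmI}(t)-r(t/T)|\le\bar\varepsilon:=\varepsilon^\mu(CT)^{1-\mu},\qquad t\in[0,T],\ j=1,2.$$
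On the other hand, (4) implies
$$p_{mI}(t)-p_{2mI}(t)=m\int_0^t(2p_{2mI}-p_{mI}).$$
Choose $s$ with $\int_0^sr\ne0$ and put $t=sT$. Then
$$mT\Big|\int_0^sr\Big|\le(2+3mT)\,\bar\varepsilon .$$
Thus $\bar\varepsilon\ge1/C$, and $T\ge C^{-1}\varepsilon^{-\mu/(1-\mu)}$. This completes the proof of Theorem 2. ∎

## VI. TRACKING AT PRESCRIBED SPEED

In this section, we fix the flight time and remove the input bounds. The criterion changes: the differences $\gamma_x,\gamma_y$ may remain unknown, but they must determine $D$.

**Theorem 3.** *Let $K$ be compact with nonnegative coefficients. Let $r\in C^2([0,T],\mathbb R^3)$ be nonconstant with $r(0)=\dot r(0)=0$. Among commands restricted only by $c\ge0$, the infimum of $\sup_{[0,T]\times K}|p_D(t)-r(t)|$ is zero if and only if no two distinct elements of $K$ differ by a multiple of $I$.*

For example, the condition holds if one coefficient is known, and it fails if $K$ has an interior point.

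### A. Necessity

Let $D$ and $D'=D+sI$ belong to $K$, and put $z=p_{D'}-p_D$. From (1),
$$\dot z+s\,p_D=-\int_0^tRD'R^\top\dot z. \tag{14}$$
Consider a sequence of commands whose errors tend to zero. By Gronwall's inequality, $\dot z$ is uniformly bounded, so the left side of (14) is uniformly Lipschitz. Along a subsequence it converges uniformly, and hence so does $\dot z$. The limit of $\dot z$ is zero because $z\to0$. Now (14) gives $sr=0$, so $s=0$.

### B. Sufficiency

We use the standard averaging principle for $\dot v=f-Av$, $v(0)=0$. Suppose that the matrices $A_j$ are uniformly bounded, and that the primitives of $f_j$ and $A_j$ converge uniformly in $(t,D)$ to those of continuous functions $f$ and $A$. Then $v_j\to v$ uniformly. This follows by integrating $\int(A_j-A)v$ by parts and applying Gronwall's inequality.

Let $\mathcal A$ be the convex hull of the maps $D\mapsto RDR^\top$, $R\in SO(3)$. Let $\mathcal V$ be a finite-dimensional space of $\mathbb R^3$-valued polynomials in $(\gamma_x,\gamma_y)$. Consider the systems
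$$\dot p=v,\qquad\dot v=f(t,D)-A(t,D)v,\qquad f(t,\cdot)\in\mathcal V,\quad A(t,\cdot)\in\mathcal A, \tag{15}$$
with $f$ and $A$ continuous in $t$. Call $\mathcal V$ *realizable* if the positions of every such system, started from rest at the origin, are uniform limits of positions of (1).

The space of constants is realizable. On each of many short intervals, hold the attitudes that make up $A$ for the corresponding fractions of the time, with zero thrust. Then deliver the impulse $\int(f+ge_z)$ in a burst. All turns and bursts can be made smooth and of negligible duration, so the averaging principle applies.

Now suppose that $\mathcal V$ is realizable and contains $he$, where $h$ is a monomial and $e$ is a coordinate vector. We claim that $\mathcal V+\mathbb R\,\gamma he$ is realizable for $\gamma\in\{\gamma_x,\gamma_y\}$.

Exchanging two body axes gives rotations $R_\pm$ with
$$R_+DR_+^\top-R_-DR_-^\top=\gamma S,\qquad Se=e,$$
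where $S$ is a constant matrix. Given $f$ and $A$ as in (15), a smooth function $\phi(t)$, and $\kappa\in(0,1)$, put
$$\begin{aligned}\bar A&=(1-\kappa)A+\tfrac\kappa2\big(R_+DR_+^\top+R_-DR_-^\top\big),\\ A_\nu&=\bar A+\tfrac\kappa2\gamma S\sin\nu t,\qquad \tilde v_\nu=-\tfrac4\kappa\,\phi(t)\sin(\nu t)\,he .\end{aligned}$$
The pair $(f+\dot{\tilde v}_\nu,A_\nu)$ is allowed in (15). If $v$ is its velocity, then $v-\tilde v_\nu$ solves the velocity equation for the pair $(f-A_\nu\tilde v_\nu,A_\nu)$. As $\nu\to\infty$, this pair averages to $(f+\phi\gamma he,\bar A)$. Since $\int_0^t\tilde v_\nu\to0$ uniformly, the positions converge to those of the averaged pair. Letting $\kappa\to0$ and approximating continuous $\phi$ by smooth ones proves the claim.

By induction, the polynomials of any fixed degree are realizable. By hypothesis, $\gamma_x$ and $\gamma_y$ separate the points of $K$. Hence polynomial forces approximate $f=\ddot r+D\dot r$ uniformly on $[0,T]\times K$. With $A=D$, this force produces exactly $r$, which proves Theorem 3. ∎

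## VII. COMPARISON TO OTHER CONTROL METHODS

The feed-forward terms of [1] reproduce a smooth reference exactly when $D$ is known. Theorem 3 shows that some such knowledge is unavoidable at prescribed speed. If all three coefficients vary independently in intervals, then no open-loop command is arbitrarily accurate, however large its inputs are.

For slow flight, the knowledge can instead be replaced by a small change of the reference. Let $m>0$, let $K_0$ have at most one element, and take a command from Theorem 1 for a common path $r$. Choose any nominal $\hat D\in K$. For small $\eta$, the vehicle stays near hover, where the flatness map of [1] recovers the command from $p_{\hat D}$ and the heading. Thus $p_{\hat D}$ is a reference within $\varepsilon$ of $r(t/T)$ whose ordinary feed-forward terms, computed with $\hat D$, are $\varepsilon$-accurate for every true $D\in K$. Whereas [5] reduces a local sensitivity in closed loop, this holds in open loop and over the whole set.

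Unlike the criterion of [10], Theorem 1 allows drift and arbitrarily small input bounds, and it approximates entire trajectories uniformly in the parameters. It does not contradict [11], because the attitude multiplies the state in (1).

These results concern the model and do not replace feedback. They assume no wind and exact inner loops. The flights in Theorem 2 are long, and the construction in Theorem 3 uses unbounded thrusts and speeds. We report no experiments.

## VIII. CONCLUSION

For compact sets of positive drag coefficients, we characterized the slow trajectories that a single near-hover command can track. The only obstruction is the conservation law of isotropic drag. For horizontal Lipschitz paths and boxes of positive coefficients with $d_x\ne d_y$, accuracy $\varepsilon$ requires, and is achieved in, a time polynomial in $1/\varepsilon$. At prescribed speed and with unbounded inputs, the drag matrix may be unknown exactly as long as its anisotropy determines it. The optimal exponent in Theorem 2 remains open, as does the extension of Theorem 1 to $d_z=0$, where we treated only horizontal paths with free timing.
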